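\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of Algorithmic Regularization in\\ Over-parameterized Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Ma and Zhang that gradient descent on a full-size factorization $UU^\top$, started near the origin, approximately recovers a rank-$r$ positive semidefinite matrix $\Xs$ from measurements with the restricted isometry property.

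Concretely, let $J$ be the reflection that fixes the column span of $\Xs$. We follow two eigenvalues of $U^\top JU$. One scalar inequality shows that the $r$-th eigenvalue grows quickly and that the smallest one stays close to zero. This replaces the moving signal--noise decomposition of earlier proofs.

The argument also weakens the assumptions. If $\Xs$ has condition number $\kappa$, then an isometry constant of order $1/(\kappa\sqrt r)$ and a step size of order $1/\kappa$ suffice.
\end{abstract}

\section{Introduction}

A model with more parameters than observations can usually fit its training data in many ways, and the training algorithm decides which fit is returned. Matrix sensing is one of the few non-convex problems in which this choice is understood. Gunasekar et al.~\cite{gunasekar} conjectured that gradient descent on a factorized model, started near the origin, selects a solution of minimum trace norm. Li, Ma and Zhang~\cite{lmz} proved that under the restricted isometry property (RIP) it approximately recovers the low-rank matrix that generated the data.

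Their proof splits each iterate into a signal and a noise term along a subspace that moves with time. One then has to control the size of the signal, the size of the noise and the angle of the subspace, and the three estimates depend on each other. Later analyses~\cite{ss,wind} choose a better decomposition and cover more general problems, but they retain these three estimates.

This paper proves the theorem without following any such decomposition from one step to the next. The proof treats all ranks at once, works directly with finite step size, and uses nothing beyond the spectral theorem and the min-max formula for eigenvalues.

\subsection{Setup and Main Results}

Fix $d\ge2$ and a positive semidefinite (PSD) matrix $\Xs\in\R^{d\times d}$ of rank $r$. We normalize its largest eigenvalue to $1$ and write $1/\kappa$ for its smallest nonzero eigenvalue. We observe $y_i=\inner{A_i,\Xs}$ for symmetric matrices $A_1,\dots,A_m$. The loss is\footnote{The loss in~\cite{lmz} is written with the factor $1/(2m)$, but the update analyzed there is our~\eqref{eqn:update}, which corresponds to $1/(4m)$. The other normalization replaces $\eta$ by $2\eta$ and affects only absolute constants.}
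\[
f(U)=\frac1{4m}\sum_{i=1}^m\bigl(\inner{A_i,UU^\top}-y_i\bigr)^2,\qquad U\in\R^{d\times d}.
\]
Gradient descent starts from a multiple of an arbitrary orthogonal matrix $B$:
\[
U_0=\alpha B,\qquad U_{t+1}=U_t-\eta\nabla f(U_t).
\]
We prove the following statement. RIP is recalled in Section~\ref{sec:prelim}.

\begin{thm}[{Li, Ma and Zhang~\cite[Theorem 1.1]{lmz}}]\label{thm:main}
The following holds for every small enough absolute constant $c>0$. Suppose that the measurements satisfy $(4r,\delta)$-RIP and
\[
\delta\le\frac{c}{\kappa^3\sqrt r\log^2d},\qquad 0<\alpha\le c\min\Bigl\{\delta\sqrt r\kappa,\frac1d\Bigr\},\qquad 0<\eta\le c\delta .
\]
Then every $T$ with $\kappa\log(d/\alpha)/\eta\lesssim T\lesssim1/(\eta\sqrt{d\kappa\alpha})$ satisfies
\[
\norm{U_TU_T^\top-\Xs}_F^2\lesssim\alpha\sqrt d/\kappa^2 .
\]
\end{thm}

We deduce it from Theorem~\ref{thm:technical}, which has weaker assumptions, a smaller error and a longer range of $T$. That theorem needs only $\delta\lesssim1/(\kappa\sqrt r)$ and $\eta\lesssim1/\kappa$. The best earlier conditions that we know for this algorithm have $\kappa^2$ in both places~\cite{ss}. We do not treat the extension to networks with quadratic activations in~\cite{lmz}.

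\paragraph{Insights of the analysis:}
Let $P$ be the orthogonal projection onto the column span of $\Xs$, and define
\[
J=2P-\Id,\qquad q(u)=u^\top Ju=\norm{Pu}^2-\norm{(\Id-P)u}^2,\qquad K_t=U_t^\top JU_t .
\]
The first observation is that the spectrum of $K_t$ contains all three quantities mentioned above. A lower bound on its $r$-th eigenvalue shows that $U_t$ has $r$ large singular values. A lower bound on its smallest eigenvalue shows that the other singular values are small, and also that the large singular directions make a bounded angle with the span of $\Xs$.

The second observation is that, after an invertible change of variables on the right, a gradient step multiplies $U_t$ by $\Id+\eta\Xs$ plus a small error. This multiplication increases $q$. The cubic term of the gradient is absorbed into the change of variables, where it can only help the bound on the smallest eigenvalue.

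\paragraph{Organization:}
Section~\ref{sec:prelim} recalls RIP and discusses earlier work. Section~\ref{sec:overview} explains the idea for gradient flow. Section~\ref{sec:mainproof} states three propositions about a single step and derives the theorem from them. They are proved in Appendix~\ref{sec:props}, and the one fact we need about RIP is proved in Appendix~\ref{sec:rip}.

\paragraph{Notations:}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\inner{Y,Z}=\tr(Y^\top Z)$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_d$, and $Y\succeq Z$ means that $Y-Z$ is PSD. The symbol $\lesssim$ hides an absolute constant.

\section{Preliminaries and Related Work}\label{sec:prelim}

Let $\cM(Y)=\frac1m\sum_{i=1}^m\inner{A_i,Y}A_i$, and introduce the symmetric matrices
\[
X_t=U_tU_t^\top,\qquad E_t=X_t-\Xs,\qquad M_t=\cM(E_t),\qquad \Delta_t=M_t-E_t .
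\]
The recovery error is $e_t=\norm{E_t}_F$, and a gradient step reads
\begin{equation}\label{eqn:update}
U_{t+1}=(\Id-\eta M_t)U_t .
\end{equation}

\paragraph{Restricted isometry property:}
We need the property only for symmetric matrices.

\begin{defn}[\cite{rfp}]
The measurements satisfy $(k,\delta)$-RIP if $|\inner{\cM(Y)-Y,Y}|\le\delta\norm Y_F^2$ for every symmetric $Y$ of rank at most $k$.
\end{defn}

RIP enters through the following standard lemma (compare~\cite{candes,lmz,ss}), which is proved in Appendix~\ref{sec:rip}.

\begin{lem}\label{lem:rip}
Assume $(2r+1,\delta)$-RIP. If $Y=D+R$, where $D$ is symmetric of rank at most $2r$ and $R$ is PSD, then $\norm{\cM(Y)-Y}\le\delta(\norm D_F+\tr R)$.
\end{lem}

\subsection{Related Work}

\paragraph{Matrix sensing from small initialization:}
The proof in~\cite{lmz} carries five inequalities through an induction, and it expands projections and pseudo-inverses to follow the moving subspace. St\"oger and Soltanolkotabi~\cite{ss} split $U_t$ along the row space of $PU_t$ instead. They remove the logarithmic factors from the RIP condition, and they allow random initialization and any width at least $r$. They also treat orthogonal initialization, with an error bound at one stopping time. Ding et al.~\cite{ding} extend their method to noisy measurements.

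The most economical earlier analysis of plain gradient descent that we know is that of Wind~\cite{wind}, which covers the harder asymmetric problem. It interpolates the iterates by a perturbed gradient flow and runs an induction in each of two phases. Apart from the bounds needed for asymmetry, it follows the smallest singular value of the signal, a misalignment defined through a pseudo-inverse, and a nuisance term defined through a moving projection. Proposition~\ref{prop:dynamics} below does the work of these three estimates and needs no interpolation. Ma, Liang and Fattahi~\cite{mlf} also aim at a simpler analysis, but theirs concerns a variant of gradient descent with injected perturbations. All of these later papers cover settings that we do not.

\paragraph{Quadratic forms and Riccati equations:}
Using an indefinite quadratic form to separate fast and slow directions is a classical method in hyperbolic dynamics; see Lewowicz~\cite{lewowicz} and Wojtkowski~\cite{wojtkowski}. Our change of variables is a discrete version of the classical linearization of a matrix Riccati equation, which underlies the closed-form solutions of gradient flow when $\cM$ is the identity (see, e.g.,~\cite{minvidal}). The resulting recursion is a noisy power iteration, as studied by Hardt and Price~\cite{hp}. A comparison with the power method is used in~\cite{ss} for the early iterations; the identity that we use is exact at every step. Proposition~\ref{prop:convergence} is a local convergence estimate of a familiar kind and corresponds to~\cite[Proposition 4.3]{lmz}. To our knowledge, the use of the spectrum of $K_t$ for this problem is new.

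\section{Proof Overview and Gradient Flow Case}\label{sec:overview}

This section is a warm-up and is not used in the proof. At the start, $K_0=\alpha^2B^\top JB$ has $r$ eigenvalues equal to $\alpha^2$, and the others equal $-\alpha^2$. The plan is to show that:
\begin{enumerate}
\item the positive eigenvalues reach order $1/\kappa$ within $O(\kappa\log(1/\alpha)/\eta)$ steps;
\item the negative eigenvalues grow in size at a rate proportional to the measurement error;
\item once the first event has occurred, $e_t$ decays geometrically. The measurement error decays with it, so the negative eigenvalues remain tiny for a long time.
\end{enumerate}

To see the first two points, consider the flow $\dot U=(\Xs-\Delta)U-UU^\top U$. Let $\mu$ be a simple eigenvalue of $K=U^\top JU$ with unit eigenvector $w$, and put $u=Uw$. Then $2\norm{Pu}^2=\mu+\norm u^2$. Since $J\Xs=\Xs\succeq P/\kappa$, every $\rho\in[0,1/\kappa]$ satisfies
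\[
\dot\mu=2u^\top\Xs u-2u^\top J\Delta u-2\mu\norm u^2\ \ge\ \rho\mu+\bigl(\rho-2\norm\Delta-2\mu\bigr)\norm u^2 .
\]
Suppose that $\norm\Delta\le1/(4\kappa)$. If $0<\mu\le1/(4\kappa)$, the choice $\rho=1/\kappa$ gives $\dot\mu\ge\mu/\kappa$. If $\mu<0$, the choice $\rho=2\norm\Delta$ gives $\frac{d}{dt}|\mu|\le2\norm\Delta|\mu|$. The discrete proof likewise uses one inequality with two values of $\rho$.

\section{Proof of the Main Theorem}\label{sec:mainproof}

We prove the following stronger form of Theorem~\ref{thm:main}. Its constants are not optimized.

\begin{thm}\label{thm:technical}
Let $c_0=10^{-6}$. Suppose that the measurements satisfy $(2r+1,\delta)$-RIP and
\[
\delta\le\frac{c_0}{\kappa\sqrt r},\qquad 0<\eta\le\frac{c_0}\kappa,\qquad 0<\alpha\le\frac{c_0}{\max\{d,\kappa\}} .
\]
Put $\veps=d\alpha^{7/4}$. Then $\norm{U_TU_T^\top-\Xs}_F\le3\veps$ whenever $700\,\kappa\log(1/\alpha)\le\eta T\le\kappa/\veps$.
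\end{thm}

The three propositions below are stated under these assumptions. The change of variables comes from~\eqref{eqn:update} and the relation $X_t-M_t=\Xs-\Delta_t$. With $N_t=\Delta_t+\eta M_tX_t$, they give
\begin{equation}\label{eqn:power}
U_{t+1}(\Id+\eta U_t^\top U_t)=(\Id-\eta M_t)(\Id+\eta X_t)U_t=(\Id+\eta\Xs-\eta N_t)U_t .
\end{equation}
The first proposition follows from this identity alone.

\begin{prop}[Eigenvalue dynamics]\label{prop:dynamics}
Suppose that $\norm{X_t}\le2$ and $\norm{N_t}\le1/(6\kappa)$. Then:
\begin{enumerate}
\item[(a)] $\norm{X_{t+1}}\le2$.
\item[(b)] If $K_t\succeq-b\,\Id$ with $b\ge0$, then $K_{t+1}\succeq-(1+3\eta\norm{N_t})\,b\,\Id$.
\item[(c)] If $\lambda_r(K_t)\ge\mu$ with $0\le\mu\le1/(8\kappa)$, then $\lambda_r(K_{t+1})\ge(1+\eta/\kappa)\mu$.
\end{enumerate}
\end{prop}

Call step $t$ \emph{good} if
\[
\norm{X_t}\le2\qquad\text{and}\qquad K_t\succeq-\alpha^{7/4}\,\Id .
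\]
At a good step $X_t$ is close to rank $r$, so RIP controls $N_t$.

\begin{prop}[Size of the perturbation]\label{prop:noise}
If step $t$ is good, then $e_t\le4\sqrt r$ and
\[
\norm{N_t}\le\frac{4c_0}\kappa\min\{3,\ e_t+\veps\}.
\]
\end{prop}

When the $r$-th eigenvalue has become large, the error contracts.

\begin{prop}[Convergence]\label{prop:convergence}
If step $t$ is good and $\lambda_r(K_t)\ge1/(8\kappa)$, then
\[
e_{t+1}\le\max\Bigl\{\Bigl(1-\frac\eta{300\kappa}\Bigr)e_t,\ 3\veps\Bigr\}.
\]
\end{prop}

The proofs are in Appendix~\ref{sec:props}. One induction now gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
Let $L=\log(1/\alpha)\ge1$ and $T_0=700\kappa L/\eta$. We have $\norm{X_0}=\lambda_r(K_0)=\alpha^2$ and $K_0\succeq-\alpha^2\Id$, so step $0$ is good. Let $1\le T\le\kappa/(\eta\veps)$, and suppose that all steps $t<T$ are good. By Proposition~\ref{prop:noise}, Proposition~\ref{prop:dynamics} applies at each of them. Part (a) gives $\norm{X_T}\le2$, and part (c) gives
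\[
\lambda_r(K_t)\ge\min\bigl\{\alpha^2(1+\eta/\kappa)^t,\ 1/(8\kappa)\bigr\}\qquad\text{for }t\le T .
\]
Since $1+\eta/\kappa\ge\exp(2\eta/(3\kappa))$, the minimum equals $1/(8\kappa)$ for $t\ge t_1:=\lceil3\kappa L/\eta\rceil$. Hence Proposition~\ref{prop:convergence} applies for $t_1\le t<T$. As $T_0-t_1\ge600\kappa L/\eta$, we obtain
\begin{equation}\label{eqn:small}
e_t\le\max\{4\sqrt r\,\alpha^2,\ 3\veps\}=3\veps\qquad\text{for }T_0\le t\le T .
\end{equation}
Proposition~\ref{prop:noise} therefore bounds $\norm{N_t}$ by $12c_0/\kappa$ for all $t<T$, and by $16c_0\veps/\kappa$ for $T_0\le t<T$. Summing,
\[
3\eta\sum_{t<T}\norm{N_t}\le\frac{c_0\eta}\kappa\bigl(36(T_0+1)+48\,\veps T\bigr)\le c_0(36\cdot701\,L+48)\le\frac L4 .
\]
Part (b) now gives $K_T\succeq-\alpha^2\exp(L/4)\,\Id=-\alpha^{7/4}\,\Id$, so step $T$ is good. By induction, \eqref{eqn:small} holds for every $T\le\kappa/(\eta\veps)$.
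\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c\le c_0/3$. We have $2r+1\le4r$ and $\log^2d\ge1/3$. The assumptions thus give $\delta\le c_0/(\kappa^3\sqrt r)$, $\eta\le c_0/\kappa$ and $\alpha\le c\min\{1/\kappa^2,1/d\}$, so Theorem~\ref{thm:technical} applies. Moreover,
\[
\veps^2=\alpha\sqrt d\cdot(d\alpha)^{3/2}\cdot\alpha\le c^2\,\alpha\sqrt d/\kappa^2 .
\]
In particular $\kappa/\veps\ge1/(c\sqrt{d\kappa\alpha})$. Hence $e_T^2\le9\veps^2\le\alpha\sqrt d/\kappa^2$ whenever
\[
\frac{700\,\kappa\log(d/\alpha)}{\eta}\le T\le\frac1{c\,\eta\sqrt{d\kappa\alpha}} .\qedhere
\]
\end{proof}

\section{Conclusions}

The regularization effect in Theorem~\ref{thm:main} comes from a gap between two rates. The positive eigenvalues of $U_t^\top JU_t$ grow at rate at least $1/\kappa$ while they are small, and the negative ones grow at a rate bounded by a multiple of $\norm{N_t}$.

The argument needs $K_0$ to have $r$ positive eigenvalues. This typically fails for a narrow random initialization, which~\cite{ss} handles through an initial alignment phase. It would be interesting to treat that case, and the asymmetric problem, with a different quadratic form. Our proof also does not address the conjecture of~\cite{lmz} that a constant $\delta$ is enough.

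\appendix
\section{Proof of Main Propositions}\label{sec:props}

Each proposition concerns a single step, so we drop the subscript $t$.

\subsection{Proof of Proposition~\ref{prop:dynamics}}

Let $\nu=\norm N\le1/(6\kappa)$. For $w\in\R^d$, define
\[
u=Uw,\qquad w'=(\Id+\eta U^\top U)w,\qquad u'=U_{t+1}w' .
\]
The map $w\mapsto w'$ is a linear bijection of $\R^d$, and we have $q(u)=w^\top Kw$ and $q(u')={w'}^\top K_{t+1}w'$. Expanding gives $\norm{w'}^2=\norm w^2+2\eta\norm u^2+\eta^2u^\top Xu$, so
\begin{equation}\label{eqn:w}
\norm w^2+2\eta\norm u^2\le\norm{w'}^2\le\norm w^2+3\eta\norm u^2 .
\end{equation}
By~\eqref{eqn:power}, $u'=z-\eta Nu$ with $z=(\Id+\eta\Xs)u$. We have $(\Id-P)z=(\Id-P)u$ and $\norm{Pz}\ge(1+\eta/\kappa)\norm{Pu}$, and therefore $q(z)\ge q(u)+(2\eta/\kappa)\norm{Pu}^2$. Also,
\[
|q(u')-q(z)|=|(u'-z)^\top J(u'+z)|\le\eta\nu(2+2\eta+\eta\nu)\norm u^2\le3\eta\nu\norm u^2 .
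\]
Since $2\norm{Pu}^2=q(u)+\norm u^2$, it follows that
\begin{equation}\label{eqn:key}
q(u')\ge(1+\eta\rho)\,q(u)+\eta(\rho-3\nu)\norm u^2\qquad\text{for every }\rho\in[0,1/\kappa].
\end{equation}

\noindent(a) For every $w$, the bound $\norm u^2\le2\norm w^2$ and~\eqref{eqn:w} give
\[
\norm{u'}^2\le(1+\eta+\eta\nu)^2\norm u^2\le2\norm w^2+4\eta\norm u^2\le2\norm{w'}^2 .
\]

\noindent(b) Take $\rho=3\nu$ in~\eqref{eqn:key}. For every $w$,
\[
q(u')\ge-(1+3\eta\nu)\,b\norm w^2\ge-(1+3\eta\nu)\,b\norm{w'}^2 .
\]

\noindent(c) Take $\rho=1/\kappa$ in~\eqref{eqn:key}, and put $\mu'=(1+\eta/\kappa)\mu$. Then $\rho-3\nu\ge1/(2\kappa)\ge3\mu'$. There is an $r$-dimensional space of vectors $w$ with $q(u)\ge\mu\norm w^2$, and for these
\[
q(u')\ge\mu'\bigl(\norm w^2+3\eta\norm u^2\bigr)\ge\mu'\norm{w'}^2 .
\]
The corresponding vectors $w'$ also form an $r$-dimensional space, so $\lambda_r(K_{t+1})\ge\mu'$. \qed

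\subsection{Proof of Proposition~\ref{prop:noise}}

The matrix $X$ has the same eigenvalues as
\[
U^\top U=2U^\top PU-K\preceq2U^\top PU+\alpha^{7/4}\,\Id .
\]
Since $U^\top PU$ has rank at most $r$, at most $r$ of these eigenvalues exceed $\alpha^{7/4}$. Let $\Pi$ be the orthogonal projection onto the span of $r$ leading eigenvectors of $X$, and write
\[
E=D+R,\qquad D=X\Pi-\Xs,\qquad R=X(\Id-\Pi).
\]
Then $R$ is PSD with $\norm R_F\le\tr R\le\veps\le1$. The matrix $D$ is symmetric of rank at most $2r$. From $\norm{X\Pi}_F\le2\sqrt r$ we get $\norm D_F\le3\sqrt r$, $\norm X_F\le3\sqrt r$ and $e\le4\sqrt r$. Lemma~\ref{lem:rip} gives
\begin{equation}\label{eqn:delta}
\norm\Delta\le\delta(\norm D_F+\veps)\le\frac{c_0}{\kappa\sqrt r}\min\{4\sqrt r,\ e+2\veps\}.
\end{equation}
Finally, $-\Id\preceq E\preceq2\,\Id$, so $\norm E\le\min\{2,e\}$. Hence
\[
\norm N\le\norm\Delta+2\eta(\norm E+\norm\Delta)\le2\norm\Delta+2\eta\norm E\le\frac{4c_0}\kappa\min\{3,\ e+\veps\},
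\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:convergence}}

We keep $\Pi$, $D$ and $R$ from the previous proof. We first show that $E\Pi$ carries a constant fraction of the error. Since $U^\top U\succeq K$, we have $\lambda_r(X)\ge1/(8\kappa)$. A unit vector $u$ in the range of $\Pi$ can therefore be written as $Uw$ with $\norm w^2\le8\kappa$, and then
\[
2\norm{Pu}^2-1=w^\top Kw\ge-8\kappa\alpha^{7/4}\ge-1/3 .
\]
Thus, if $V,W\in\R^{d\times r}$ are orthonormal bases of the ranges of $P$ and $\Pi$, all singular values of the square matrix $V^\top W$ are at least $1/\sqrt3$. Transposing, we get $\norm v^2\le3\norm{\Pi v}^2$ for every $v$ in the range of $P$. The columns of $D(\Id-\Pi)=-\Xs(\Id-\Pi)$ lie in this range, so
\[
\norm{D(\Id-\Pi)}_F^2\le3\norm{\Pi D(\Id-\Pi)}_F^2\le3\norm{\Pi D}_F^2=3\norm{D\Pi}_F^2 .
\]
Hence $\norm D_F\le2\norm{D\Pi}_F$. As $D\Pi=E\Pi$, we conclude that
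\begin{equation}\label{eqn:fraction}
e\le2\norm{E\Pi}_F+\veps .
\end{equation}

Next, \eqref{eqn:update} gives $E_{t+1}=G+H$, where
\[
G=E-\eta(EX+XE),\qquad H=-\eta(\Delta X+X\Delta)+\eta^2MXM .
\]
In the eigenbasis of $X$ we have $G_{ij}=(1-\eta\lambda_i(X)-\eta\lambda_j(X))E_{ij}$. The factor lies in $[0,1]$, and it is at most $1-\eta/(8\kappa)$ when $j\le r$. Therefore
\[
\norm G_F^2\le e^2-\frac\eta{8\kappa}\norm{E\Pi}_F^2 .
\]
By~\eqref{eqn:delta}, we have $\norm M\le3$ and $\norm{\Delta X}_F\le\norm\Delta\norm X_F\le(3c_0/\kappa)(e+2\veps)$. Consequently $\norm{MXM}_F\le3(2e+\norm{\Delta X}_F)\le9(e+2\veps)$. With $\eta\le c_0/\kappa$, this yields
\[
\norm H_F\le\frac{15c_0\eta}\kappa(e+2\veps).
\]
If $e\le2\veps$, then $e_{t+1}\le e+\norm H_F\le3\veps$. Otherwise~\eqref{eqn:fraction} gives $\norm{E\Pi}_F\ge e/4$, and
\[
e_{t+1}\le\Bigl(1-\frac\eta{256\kappa}+\frac{30c_0\eta}\kappa\Bigr)e\le\Bigl(1-\frac\eta{300\kappa}\Bigr)e .
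\]
This proves the proposition. \qed

\section{Restricted Isometry Property}\label{sec:rip}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
The bilinear form $h(Y,Z)=\inner{\cM(Y)-Y,Z}$ is symmetric. Let $D$ be symmetric of rank at most $2r$ with $\norm D_F=1$, and let $Z=vv^\top$ for a unit vector $v$. The matrices $D\pm Z$ have rank at most $2r+1$, so
\[
|h(D,Z)|=\tfrac14\bigl|h(D+Z,D+Z)-h(D-Z,D-Z)\bigr|\le\tfrac\delta4\bigl(\norm{D+Z}_F^2+\norm{D-Z}_F^2\bigr)=\delta .
\]
The matrix $\cM(D)-D$ is symmetric. Maximizing over $v$ and rescaling therefore gives $\norm{\cM(D)-D}\le\delta\norm D_F$ for every symmetric $D$ of rank at most $2r$. Apply this to the given $D$ and to each rank-one term in the spectral decomposition of $R$, and add the results.
\end{proof}

\end{document}
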